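# Stochastic Nash Equilibrium Problems: Optimal Sample Sizes and an Iterated Logarithm for Two Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many scenarios are needed to estimate an ε-Nash equilibrium when every scenario reveals all cost functions and computation is free. The strategy sets are cubes. Each cost is convex in the player's own decision, with a Lipschitz modulus of second moment at most σ². It is also Lipschitz in the rivals' decisions, with a modulus of mean at most L, where L ≥ σ.

For M players with scalar decisions, small ε/σ and failure probability δ ≤ 1/4, the minimax sample size has exact order (σ/ε)²(ψ + ln(1/δ)). Here ψ = 0 for one player, ψ = ln ln(L/ε) for two, and ψ = M ln(L/ε) for three or more. The same three regimes classify vector decisions of any fixed dimensions. The lower bounds hold for every estimator. Thus the covering term familiar from sample average approximation can be reduced to an iterated logarithm for two scalar players, and no further, while for three players its order cannot be reduced.

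**Key words.** Stochastic Nash equilibrium, minimax sample size, sample average approximation, exponential convergence, bisection.

## 1 Introduction

Consider a game with $M$ players. Player $i$ chooses $x_i\in X_i=[-1,1]^{n_i}$ and pays $\vartheta_i(x)=\mathbb E[v_i(x_i,x_{-i},\xi)]$, which is assumed finite. The regrets at $x\in X=X_1\times\dots\times X_M$ are
$$R_i(x)=\vartheta_i(x)-\min_{x_i'\in X_i}\vartheta_i(x_i',x_{-i}),\qquad R(x)=\max_iR_i(x).$$
We call $x$ an *ε-equilibrium* if $R(x)\le\varepsilon$. The law of $\xi$ is unknown, and an i.i.d. sample $\xi^1,\dots,\xi^N$ is available.

Xu and Zhang [16] analyzed the sample average approximation (SAA) of such games, allowing nonsmooth and nonconvex costs. Their Theorem 4.2 gives consistency of SAA equilibria. Their Theorem 4.4 bounds the probability of an error of size ε by $c(\varepsilon)e^{-\beta(\varepsilon)N}$, where $c(\varepsilon)$ comes from a finite covering of the strategy space. For Lipschitz costs, such a covering contributes a term of order $n\ln(L/\varepsilon)$ to the sample size, with $n=\sum_in_i$; see [13].

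We ask whether this term is a cost of the method or of the equilibrium problem itself. Error is measured by regret, because distance to the solution set admits no uniform bound: an arbitrarily small tilt of a flat cost moves its minimizer across $X_i$. We use a quantitative form of the hypotheses of [16, Theorem 4.2]. Lipschitz moduli refer to the maximum norm.

**Assumption 1.1** For constants $0<\sigma\le L$ and every $i$:

(a) $v_i(\cdot,x_{-i},\xi)$ is convex and has Lipschitz modulus $\kappa_i(\xi)$, where $\mathbb E[\kappa_i^2]\le\sigma^2$;

(b) $v_i(x_i,\cdot,\xi)$ has Lipschitz modulus $\kappa_{-i}(\xi)$, where $\mathbb E[\kappa_{-i}]\le L$.

An *estimator* sees the functions $v_i$, the parameters and the sample, and it may randomize. Let $N^*$ be the least $N$ for which some estimator returns an ε-equilibrium with probability at least $1-\delta$ in every game of the given dimensions that satisfies Assumption 1.1. Put
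$$r=n-\max_i n_i .$$

**Theorem 1.1** *There is an absolute constant $c_0>0$ such that the following holds for $0<\varepsilon\le c_0\sigma$ and $0<\delta\le1/4$.*

*(i) Up to factors depending only on $n$,*
$$N^*\asymp\frac{\sigma^2}{\varepsilon^2}\Big(\psi+\ln\frac1\delta\Big),\qquad 
\psi=\begin{cases}0,&r=0,\\ \ln\ln(L/\varepsilon),&r=1,\\ \ln(L/\varepsilon),&r\ge2.\end{cases}\tag{1.1}$$

*(ii) If every $n_i=1$, then (1.1) holds up to absolute factors, with $\psi=0$ for $M=1$, $\psi=\ln\ln(L/\varepsilon)$ for $M=2$, and $\psi=M\ln(L/\varepsilon)$ for $M\ge3$.*

For fixed $\sigma,L,\delta$ and dimensions, the best worst-case regret in the three regimes is therefore of order
$$\sqrt{1/N},\qquad\sqrt{\ln\ln N/N},\qquad\sqrt{\ln N/N}.$$

The one-player rate is classical [10], and stochastic approximation extends it to convex-concave zero-sum games [8]. For general games, the bounds known to us in this sampling model are upper bounds obtained from uniform convergence. Besides [13, 16], see Cousins et al. [4] for finite games.

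The existing negative results are of two kinds. The first kind, such as [5, 14], exhibits failures of SAA or of uniform laws of large numbers, and does not restrict other estimators. The second kind, such as [6, 12], counts evaluations of a deterministic map or game. It gives no bound here, since one scenario reveals a deterministic game completely. Noisy binary search [9] is also different: it draws fresh noise at each query, whereas we must reuse one sample at all points.

Our contributions are as follows.

(a) For $r=1$, we construct an estimator that replaces the covering term by an iterated logarithm, and we prove that the iterated logarithm is necessary. The estimator uses nested bisection, as in deterministic root finding [7], together with shared random candidates, as in correlated sampling [1]. The main difficulty is to stop the noise from steering the bisection when best responses are nearly non-unique.

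(b) We prove that the full logarithm is necessary as soon as $r=2$. The idea of hiding a solution at the end of a path comes from [6], and planar versions appear in [2]. We combine it with random deletion of arcs. A game version of the snake embedding of [3] gives the factor $M$.

(c) We deduce lower bounds on the constant in front of any exponential error bound, even when all moduli are bounded (Section 5).

The logarithms in $N$ depend on Assumption 1.1(b) being only a first moment condition, as it is in [16, Theorem 4.2]. Remark 5.1 states what we prove, and what remains open, under stronger moment conditions.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\operatorname{clip}(t)=\max(-1,\min(1,t))$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Under Assumption 1.1, an equilibrium exists, since the costs are continuous and convex in the own variable on compact convex sets [11]. Each $\vartheta_i$ is $2L$-Lipschitz, and each $R_i$ is $4L$-Lipschitz.

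We estimate expectations by the median of means [10]: split the sample into $k$ blocks of size $b$ and take the median of the block averages. Suppose each block average is accurate with probability at least $3/4$. By Hoeffding's inequality, a strict majority of them, and hence their median, is then accurate with probability at least $1-e^{-k/8}$.

**Lemma 2.1** *Fix $i$, $x_{-i}$ and $t>0$. If $b\ge Cn_i\sigma^2/t^2$, then the pointwise median of means estimates $\vartheta_i(\cdot,x_{-i})-\vartheta_i(0,x_{-i})$ within $t$, uniformly on $X_i$, with probability at least $1-e^{-k/8}$.*

**Proof.** The functions $v_i(x_i,x_{-i},\cdot)-v_i(0,x_{-i},\cdot)$ have envelope $\kappa_i$ and are $\kappa_i$-Lipschitz in the parameter $x_i$. The bracketing maximal inequality [15, Example 19.7 and Corollary 19.35] bounds the expected uniform error of a block average by $C\sigma\sqrt{n_i/b}$. Apply Markov's inequality and the majority argument above. ∎

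## 3 Convergence analysis

In this section $\varepsilon\le\sigma/100$ and $\delta\le1/4$. For one player, minimizing the estimate of Lemma 2.1 with $t=\varepsilon/2$ gives
$$N^*\le Cn(\sigma/\varepsilon)^2\ln(1/\delta).\tag{3.1}$$
The next statement is the usual covering bound. Its proof is in the appendix.

**Proposition 3.1** *For all dimensions, $N^*\le C(\sigma/\varepsilon)^2\big(n\ln(L/\varepsilon)+\ln(1/\delta)\big)$.*

The case $r=1$ means that there are two players and one of them has a scalar decision. Here the covering can be avoided.

**Theorem 3.1** *If $M=2$, $n_1=1$ and $n_2=d$, then*
$$N^*\le Cd\,(\sigma/\varepsilon)^2\big(d+\ln\ln(L/\varepsilon)+\ln(1/\delta)\big).$$

### 3.1 The estimator

Write the decisions as $x\in[-1,1]$ and $y\in X_2$. Define
$$R^+(x,y)=\vartheta_1(x,y)-\min_{x'\ge x}\vartheta_1(x',y),\qquad R^-(x,y)=\vartheta_1(x,y)-\min_{x'\le x}\vartheta_1(x',y),$$
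with $x'\in[-1,1]$, and let $\Delta=R^+-R^-$. By convexity one of $R^\pm$ vanishes, so $|\Delta|=R_1$. The function $\Delta$ is $8L$-Lipschitz, and $\Delta(-1,y)\ge0\ge\Delta(1,y)$.

Set
$$\tau=\varepsilon/4,\qquad m=\lceil\log_2(16L/\tau)\rceil,\qquad J=\lceil3^d\ln(4(m+2)/\delta)\rceil .$$
A *query* applies Lemma 2.1, with $t=\tau/4$, to one player and one decision of the rival. All queries use the same sample. An accurate query gives plug-in estimates $\hat\Delta(\cdot,y)$ or $\hat R_2(x,\cdot)$ with uniform error at most $\tau$.

*Segment search.* Start from two points of $X$ at which $\hat\Delta$ has opposite signs, and repeat the following $m$ times. If $|\hat\Delta|\le\tau$ at the midpoint, output it and stop. Otherwise let the midpoint replace the endpoint with the same sign. After $m$ steps, output either endpoint.

*Examining $x$.* Draw a fresh sequence of independent uniform points of $X_2$. Let $\mathcal C$ consist of its first $J$ terms in the set
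$$\hat A(x)=\{y:\hat R_2(x,y)\le2\tau\}.$$
This set has positive volume, since $\hat R_2(x,\cdot)$ is continuous with minimum zero. There are three cases.

1. If $|\hat\Delta(x,y)|\le\tau$ for some $y\in\mathcal C$, output $(x,y)$ and stop.
2. Otherwise, if $\hat\Delta(x,\cdot)$ takes both signs on $\mathcal C$, finish with a segment search between two such points.
3. Otherwise, record the common sign and one point $y(x)\in\mathcal C$.

*Main procedure.* Examine $-1$ and $1$. If the procedure has not stopped and the recorded signs are not $+$ and $-$, output an arbitrary point. Otherwise bisect $[-1,1]$ a total of $m$ times. At each step examine the midpoint, and keep an interval whose left end has sign $+$ and whose right end has sign $-$. If a final interval $[a,a']$ is reached, run a segment search between $(a,y(a))$ and $(a',y(a'))$.

### 3.2 Proof of Theorem 3.1

We construct a short list of queries that is independent of the sample. We then show that the estimator never leaves this list if all queries on it are accurate.

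*Step 1: a reference run.* Let
$$A(x)=\{y:R_2(x,y)\le\tau\},\qquad A'(x)=\{y:R_2(x,y)\le3\tau\}.$$
By convexity, shrinking $A'(x)$ by the factor $1/3$ about a best response maps it into $A(x)$. Hence $\operatorname{vol}A(x)\ge3^{-d}\operatorname{vol}A'(x)>0$.

Draw in advance the $m+2$ random sequences for the successive examinations. Define $x^1=-1$, $x^2=1$ and bisection midpoints $x^3,\dots,x^{m+2}$ as follows. Let $y^j$ be the first term of sequence $j$ in $A(x^j)$. For $j\ge3$, update the interval according to the true sign of $\Delta(x^j,y^j)$, counting zero as positive. The point $x^j$ is independent of sequence $j$.

Let $S_j$ consist of the terms of sequence $j$ that lie in $A'(x^j)$, up to and including its $J$-th visit to $A(x^j)$. Then $\mathbb E|S_j|\le3^dJ$. With probability at least $1-\delta/2$, both of the following hold:

(E1) $\sum_j|S_j|\le Z:=4(m+2)3^dJ/\delta$;

(E2) for every $j$, the point $y^j$ is among the first $J$ visits of sequence $j$ to $A'(x^j)$.

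Indeed, (E1) fails with probability at most $\delta/4$ by Markov's inequality. Event (E2) fails with probability at most $(m+2)(1-3^{-d})^J\le\delta/4$.

*Step 2: the list.* Condition on sequences that satisfy (E1) and (E2). The list contains:

- the queries for player 2 at each $x^j$;
- the queries for player 1 at each $y\in S_j$;
- for each pair of points of $\bigcup_j\{x^j\}\times S_j$ at which $\Delta$ has opposite signs, the queries for player 1 at the $m$ midpoints of the bisection of that segment by the true sign of $\Delta$.

The list has at most $3mZ^2$ entries and does not depend on the sample. With $k=\lceil8\ln(6mZ^2/\delta)\rceil$ blocks, all entries are accurate with probability at least $1-\delta/2$. Assume that they are.

*Step 3: the estimator follows the reference run.* Suppose the $j$-th examination takes place at $x^j$. Accuracy gives
$$A(x^j)\subset\hat A(x^j)\subset A'(x^j).$$
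These inclusions imply $\mathcal C\subset S_j$. Together with (E2), they also imply $y^j\in\mathcal C$.

An accurate value with $|\hat\Delta|>\tau$ has the true sign. Thus, in case 3, the recorded sign is that of $\Delta(x^j,y^j)$. The signs recorded at $-1$ and $1$ are therefore $+$ and $-$, and the next examination, if any, takes place at $x^{j+1}$. By induction, all examinations follow the reference run.

Any segment search then starts from a listed pair. It follows the true signs until it stops, so it also uses only listed queries.

*Step 4: accuracy of the output.* If the estimator stops because $|\hat\Delta|\le\tau$, then $R_1\le2\tau$. If a segment search completes all $m$ steps, then $\Delta$ changes sign on a segment of length at most $2^{1-m}\le\tau/(8L)$, so $R_1\le\tau$.

In cases 1 and 2, convexity of $R_2(x,\cdot)$ gives $R_2\le3\tau$. In the final search $a'-a\le\tau/(8L)$. Hence $R_2(x,y(a))$ and $R_2(x,y(a'))$ are at most $4\tau$ for all $x\in[a,a']$, and convexity gives $R_2\le4\tau$ along the segment. In every case the output is an ε-equilibrium.

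Finally, $k\le C(d+\ln m+\ln(1/\delta))$, and blocks of size $Cd\sigma^2/\varepsilon^2$ suffice. ∎

## 4 Lower bounds

We first construct games that are hard at the fixed accuracy $\alpha=1/100$. They are rescaled in Section 4.4.

**Definition 4.1** A *$(\Lambda,K)$-hard family* consists of fixed costs $v_i(x,\zeta)$, with $\zeta$ in a finite set, and a randomly chosen law for $\zeta$, such that:

(a) the costs are convex in the own variable, with moduli $\kappa_i\le1$ and $\kappa_{-i}\le\Lambda$;

(b) every estimator that uses $K$ observations of $\zeta$ returns an α-equilibrium with probability at most $1/4$, averaged over the choice of the law.

A bar denotes expectation over $\zeta$. We repeatedly use the fact that a scalar player with cost $x_ig(x_{-i},\zeta)$ has regret
$$|\bar g|+x_i\bar g.\tag{4.1}$$

### 4.1 Two scalar players

**Proposition 4.1** *For every integer $m\ge6$, there is a $\big(2\cdot3^m,\lfloor\log_4(m/6)\rfloor\big)$-hard family with two scalar players.*

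**Proof.** Consider the binary tree of depth $m$. Give the root the interval $[-\frac12,\frac12]$. Give the children $u0,u1$ of a node $u$ the closed left and right thirds of its interval $I_u$.

A scenario $\zeta$ assigns a symbol $\zeta_u\in\{0,1,*\}$ to every internal node. We define continuous functions $f_u:I_u\to[-1,1]$, equal to $-1$ at the left end and to $1$ at the right end. At a leaf, $f_u$ is affine. At an internal node it is given by the table below, and it is affine on the middle third.

| $\zeta_u$ | on $I_{u0}$ | on $I_{u1}$ |
|---|---|---|
| $0$ | $f_{u0}$ | $1$ |
| $1$ | $-1$ | $f_{u1}$ |
| $*$ | $f_{u0}$ | $f_{u1}$ |

Let $f(\cdot,\zeta)$ be the root function, extended by $-1$ on the left and by $1$ on the right. It is $2\cdot3^m$-Lipschitz. The costs are
$$v_1=x_1f(x_2,\zeta),\qquad v_2=(x_2-x_1)^2/4.\tag{4.2}$$

To choose the law, draw independent uniform labels $a_u\in\{0,1\}$. Given the labels, the symbols are independent, with $\zeta_u=a_u$ with probability $3/4$ and $\zeta_u=*$ otherwise. Following the labels from the root leads to a leaf $\ell$.

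We claim that every α-equilibrium has $x_2\in I_\ell$. In every scenario, $f=f_u$ on $I_u$ for each node $u$ on the path to $\ell$. Suppose that $x_2$ lies to the right of $I_\ell$. If it is outside the root interval, then $f(x_2)=1$. Otherwise, let $u$ be the last node on the path with $x_2\in I_u$. Then $f(x_2)=1$ whenever $\zeta_u=a_u$. In both cases $\bar f(x_2)\ge1/2$.

The bound $R_2\le\alpha$ gives $x_1\ge x_2-0.2\ge-0.7$. Then (4.1) gives $R_1\ge0.15>\alpha$. The left side is symmetric, and the claim follows.

A successful estimator therefore identifies $\ell$. After $K$ observations, call a node *hidden* if it has always shown $*$. Nodes are hidden independently with probability $4^{-K}$, independently of the labels. Given the data, the labels of the hidden nodes are independent and uniform.

The posterior probability $\pi(\ell)$ of the true leaf is thus $2^{-H}$, where $H\sim\operatorname{Bin}(m,4^{-K})$ counts the hidden nodes on its path. The success probability is at most
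$$\mathbb E\max_{\ell'}\pi(\ell')\le\Big(\mathbb E\sum_{\ell'}\pi(\ell')^2\Big)^{1/2}=\big(\mathbb E\,2^{-H}\big)^{1/2}\le\exp(-m4^{-K}/4).$$
This is less than $1/4$ when $4^K\le m/6$. ∎

### 4.2 Three scalar players, or two planar players

Identify $\mathbb R^2$ with $\mathbb C$ and fix an integer $s\ge8$. Place vertex $a\in\{0,\dots,s\}$ at $z_a=(a,a)$. Draw an arc $(a,b)$, where $b\notin\{0,a\}$, as two oriented segments
$$(a,a)\to(b,a)\to(b,b).$$
A set $E$ of arcs is *admissible* if no two arcs share a tail and no two share a head. Each integer row and each integer column then carries at most one segment.

**Lemma 4.1** *There are an absolute constant $C_0\ge1$ and maps $f(\cdot,E):[-1,1]^2\to\mathbb R^2$, indexed by admissible $E$, with the following properties.*

*(i) $|f|\le1$, and $|f(x,E)-f(x',E)|\le C_0s\|x-x'\|$.*

*(ii) If $|x_j|\ge1/2$, then $\operatorname{sign}(x_j)f_j(x,E)\ge1/3$, for $j=1,2$.*

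*(iii) For each $x$ and $E$, there is a set of at most two arcs of $E$ such that $f(x,E')=f(x,E)$ for every $E'\subset E$ containing them.*

*(iv) If $E$ is a path from $0$ to $a$, then $|f(x,E)|=1$ outside $D_a=\{x:|4sx-z_a|<1/6\}$.*

The proof is in the appendix.

**Proposition 4.2** *There are $\big(2C_0s,\lfloor\log_8(s/8)\rfloor\big)$-hard families with dimensions $(1,1,1)$ and with dimensions $(2,2)$. For the first family, Definition 4.1(b) holds even with $4\alpha$ in place of $\alpha$.*

**Proof.** *The law.* Let $E$ be a uniformly random path that starts at $0$ and visits every vertex once. Let $a$ be its last vertex. A scenario $\zeta\subset E$ is obtained by deleting each arc independently with probability $1/8$.

By Lemma 4.1(iii), $f(x,\zeta)=f(x,E)$ with probability at least $3/4$. Parts (i) and (iv) then give
$$|\bar f(x)|\ge1/2\qquad\text{for }x\notin D_a.\tag{4.3}$$

Given $K$ observations, all paths that contain the observed arcs have the same likelihood. The number $U$ of unobserved arcs has law $\operatorname{Bin}(s,8^{-K})$. The observed arcs form $U+1$ disjoint paths, counting isolated vertices. Under the posterior, the path containing $0$ comes first and the others follow in uniformly random order. The probability of identifying $a$ is therefore at most
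$$\mathbb E\frac1{\max(U,1)}\le\mathbb E\frac2{U+1}\le\frac{2\cdot8^K}{s+1}\le\frac14 .$$
The discs $D_0,\dots,D_s$ are disjoint. It remains to construct games whose approximate equilibria determine a point of $D_a$.

*Three scalar players.* Let $v_i=x_ig_i$, where
$$g_1=f_1((x_2,x_3),\zeta),\quad g_2=f_2((x_1,x_3),\zeta),\quad g_3=\operatorname{clip}(C_0s(x_1-x_2)).\tag{4.4}$$
Each $g_i$ is independent of $x_i$, bounded by $1$, and $2C_0s$-Lipschitz. Consider a γ-equilibrium, where $\gamma=4\alpha=1/25$. By (4.1),
$$|\bar g_i|\ge\tfrac13\ \Rightarrow\ \operatorname{sign}(\bar g_i)x_i\le-\tfrac34,\qquad |x_i|\le\tfrac34\ \Rightarrow\ |\bar g_i|\le4\gamma.\tag{4.5}$$

Suppose $x_3\ge1/2$. Lemma 4.1(ii) and (4.5) give, in turn, $x_2\le-3/4$, $x_1\ge3/4$ and $x_3\le-3/4$, a contradiction. The case $x_3\le-1/2$ is symmetric. Thus $|x_3|<1/2$, and (4.5) gives $C_0s|x_1-x_2|\le4\gamma$.

If $|x_2|\ge1/2$, then $\operatorname{sign}(x_2)x_1\le-3/4$, which contradicts the last inequality. Hence $|x_2|<1/2$ and $|x_1|<3/4$. Consequently
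$$|\bar f(x_2,x_3)|\le|\bar g_1|+|\bar g_2|+C_0s|x_1-x_2|\le12\gamma<1/2 .$$
By (4.3), $(x_2,x_3)\in D_a$.

*Two planar players.* Let $v_1=\frac12x_1^Tf(x_2,\zeta)$ and $v_2=\frac18|x_2-x_1|^2$. At an α-equilibrium, $|x_1-x_2|<0.3$ and
$$|\bar f_j(x_2)|+x_{1j}\bar f_j(x_2)\le2\alpha,\qquad j=1,2.$$
If $|x_{2j}|\ge1/2$, then $x_{1j}$ has the sign of $\bar f_j(x_2)$, and the left side is at least $1/3$. So $|x_{2j}|<1/2$ and $|x_{1j}|<0.8$. It follows that $|\bar f_j(x_2)|\le10\alpha$, and (4.3) gives $x_2\in D_a$. ∎

### 4.3 Many players

Additional players can act as the digits of a decision. This lowers the Lipschitz modulus needed to carry the game (4.4).

**Lemma 4.2** *Let $q\ge2$ be an integer. There is a $4q$-Lipschitz map $T:[-1,1]\to[-1,1]$ with the following property. For each $k\ge0$, the set*
$$O_k=\{(y_0,\dots,y_k)\in[-1,1]^{k+1}:|y_{j+1}-T(y_j)|\le\tfrac12\text{ for }0\le j<k\}$$
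*carries a map $t_k:O_k\to[-1,1]$ such that:*

*(i) $t_k(y)=\operatorname{sign}(y_0)$ whenever $|y_0|\ge1/2$;*

*(ii) $|t_k(y)-t_k(y')|\le2q^{-k}\|y-y'\|$ whenever $\|y-y'\|\le1/(2q)$.*

**Proof.** Divide $[-\frac12,\frac12]$ into $2q-1$ equal closed intervals, named $Q_1,P_1,Q_2,\dots,P_{q-1},Q_q$ from left to right. Put $P_0=[-1,-\frac12]$ and $P_q=[\frac12,1]$. Let $T=(-1)^{j+1}$ on $P_j$, and let $T$ be affine on each $Q_j$.

Set $t_0(y_0)=\operatorname{clip}(2y_0)$. For $k\ge1$ and $y_0\in B_j:=P_{j-1}\cup Q_j\cup P_j$, set
$$t_k(y)=-1+\frac{2j-1+(-1)^{j+1}t_{k-1}(y_1,\dots,y_k)}q .$$
If $y_0\in P_j$, then $(-1)^{j+1}y_1\ge1/2$, so $t_{k-1}=(-1)^{j+1}$ by induction. Every applicable formula then gives $t_k=-1+2j/q$. This shows that $t_k$ is well defined and proves (i).

Two numbers at distance at most $1/(2q)$ lie in a common $B_j$. Hence (ii) also follows by induction. ∎

**Proposition 4.3** *Let $M\ge3$, let $q\ge8C_0$ be an integer, and put $s=\lfloor q^{\lfloor M/3\rfloor}/C_0\rfloor$. There is a $\big(4q,\lfloor\log_8(s/8)\rfloor\big)$-hard family with $M$ scalar players.*

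**Proof.** Put $k=\lfloor M/3\rfloor-1$. Form three chains of players $y_i=(y_{i0},\dots,y_{ik})$, $i=1,2,3$, and give the remaining players zero cost. Use the law of Proposition 4.2.

In the function $g_i$ of (4.4), replace each argument $x_l$ by $t_k(y_l)$. The resulting function on $O_k\times O_k$ is $4q$-Lipschitz. For distances up to $1/(2q)$, this follows from Lemma 4.2(ii) and $2C_0s\le2q^{k+1}$. For larger distances it follows from $|g_i|\le1$.

For each $\zeta$, extend this function to the whole cube with the same modulus (McShane's extension), and clip it to obtain $\tilde g_i$. It does not depend on chain $i$. Player $(i,0)$ pays $y_{i0}\tilde g_i$, and player $(i,j+1)$ pays $(y_{i,j+1}-T(y_{ij}))^2/4$. These costs satisfy Definition 4.1(a) with $\Lambda=4q$.

At an α-equilibrium each chain lies in $O_k$. Put $x_i=t_k(y_i)$. Lemma 4.2(i) implies $1\pm x_i\le4(1\pm y_{i0})$. By (4.1), the point $(x_1,x_2,x_3)$ is a $4\alpha$-equilibrium of the game (4.4). Proposition 4.2 completes the proof. ∎

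For every Λ above an absolute constant, Propositions 4.1–4.3 provide $(\Lambda,K)$-hard families with
$$K\ge\begin{cases}c\ln\ln\Lambda&\text{for two scalar players},\\ c\ln\Lambda&\text{for two planar players},\\ cM\ln\Lambda&\text{for }M\ge3\text{ scalar players}.\end{cases}\tag{4.6}$$
Adding coordinates on which no cost depends preserves hardness.

### 4.4 Proof of Theorem 1.1

The upper bounds are (3.1), Theorem 3.1 and Proposition 3.1.

For the lower bounds, put $A=\varepsilon/\alpha$, $p=A^2/\sigma^2$ and $\Lambda=L/A$. If $c_0$ is small, then $p\le1/2$ and Λ is large enough for (4.6).

Take a $(\Lambda,K)$-hard family and define a new scenario as follows. With probability $1-p$ it is blank, and all costs are zero. With probability $p$ it is a draw of $\zeta$, and the costs are $(A/p)v_i(x,\zeta)$. The new moduli satisfy
$$\mathbb E[\kappa_i^2]\le A^2/p=\sigma^2,\qquad\mathbb E[\kappa_{-i}]\le A\Lambda=L .$$
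The expected costs are multiplied by $A$. Thus the ε-equilibria of the new game are the α-equilibria of the old one.

Let $N\le K/(4p)$. By Markov's inequality, the probability of more than $K$ nonblank scenarios is at most $1/4$. Outside this event, any estimator can be simulated from $K$ observations of $\zeta$. Its average success probability is therefore at most $1/2$, and so
$$N^*\ge cK\sigma^2/\varepsilon^2.$$
If $r\ge2$, then either $M\ge3$, or $M=2$ and both dimensions are at least two. Hence (4.6) gives the term in ψ in every case.

For the term in δ, consider two laws. Under both, the scenario is blank with probability $1-p$. Otherwise player 1 pays $A/p$ times her first coordinate under the first law, and the negative of this under the second. All other costs are zero.

These two games satisfy Assumption 1.1 and have no common ε-equilibrium. An entirely blank sample does not distinguish them, so $\delta\ge\frac12(1-p)^{N^*}$. This gives $N^*\ge c(\sigma/\varepsilon)^2\ln(1/\delta)$. The larger of the two lower bounds is at least half their sum. ∎

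## 5 Applications to exponential bounds and SAA

In our hard families the scenario set is finite, and the gradients $\nabla_{x_i}v_i$ are Lipschitz in $x$. They therefore satisfy the continuity, H-calmness and moment hypotheses of [16, Theorems 4.3 and 4.4]. Exponential convergence holds in each of these games, but its leading constant must grow with the modulus.

**Corollary 5.1** *Consider games with $M$ scalar players, costs convex in the own variable, $\kappa_i\le1$ and $\kappa_{-i}\le\Lambda$, where Λ exceeds an absolute constant. Suppose that estimators $x^N$ satisfy*
$$\operatorname{Prob}\{R(x^N)>1/100\}\le Be^{-\beta N}$$
*for every $N$ and every such game, with $\beta>0$. Then*
$$B\ge\tfrac34(\ln\Lambda)^{c\beta}\quad(M=2),\qquad B\ge\tfrac34\Lambda^{c\beta M}\quad(M\ge3).$$
*Conversely, for an absolute $\beta>0$, one can achieve $B=4\ln(100\Lambda)$ when $M=2$, and $B=4(100\Lambda)^M$ in general.*

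**Proof.** For the lower bounds, take $N=K$ in (4.6). For the converse, apply Theorem 3.1 and Proposition 3.1 with $\sigma=1$, $L=\Lambda$ and $\varepsilon=1/100$, and solve for δ. The factor 4 covers the range $\delta>1/4$. ∎

For two players, an arbitrarily selected SAA equilibrium does not attain the iterated logarithm.

**Example 5.1** Use the costs (4.2). Let $f$ be piecewise affine, with $f(-1)=-1$, $f(0)=f(1)=1$ and $f(j/(2s))=\zeta_j$ for $j=1,\dots,s$. The $\zeta_j$ are independent, equal to $-1$ with probability $1/4$ and to $1$ otherwise. The rival modulus is at most $4s$, and $\bar f\ge1/2$ on $[0,1]$.

If $N\le\log_4s$, then with probability at least $1-1/e$ some $\zeta_j$ equals $-1$ in all $N$ scenarios. The sample average of $f$ then has a zero $z\in(0,1/2)$. The point $(z,z)$ is an exact SAA equilibrium, and its true regret is at least $1/2$. To exclude such points one needs order $\ln s$ scenarios. The estimator of Section 3.1 reaches regret $1/100$, at any fixed confidence, with order $\ln\ln s$.

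**Remark 5.1** The construction of Section 4.4 adapts to stronger moment conditions when $L/\sigma$ exceeds an absolute constant.

- If $\mathbb E[\kappa_{-i}^2]\le L^2$ is required, take $\Lambda=L/\sigma$. The lower bounds of Theorem 1.1 then hold with $L/\sigma$ in place of $L/\varepsilon$ inside ψ.
- If $\kappa_i\le\sigma$ and $\kappa_{-i}\le L$ are required surely, take also $p=A/\sigma$. This gives $N^*\ge c(\sigma/\varepsilon)\psi$, with the same replacement inside ψ.

For bounded moduli, our bounds therefore match as $L/\sigma\to\infty$ with $\varepsilon/\sigma$ and δ fixed. We have not determined whether the coefficient of ψ in that class is $\sigma/\varepsilon$, $(\sigma/\varepsilon)^2$, or something in between.

## Appendix

**Proof of Proposition 3.1.** Choose a product grid $G=\prod_iG_i$ within distance $h=\varepsilon/(10L)$ of every point of $X$, with $|G|\le(20L/\varepsilon)^n$. Consider the differences
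$$\vartheta_i(x)-\vartheta_i(x_i',x_{-i}),\qquad x\in G,\ x_i'\in G_i.$$
There are at most $M|G|^2$ of them, and each has an unbiased one-scenario estimate of variance at most $4\sigma^2$. Use $\lceil8\ln(M|G|^2/\delta)\rceil$ blocks of size $\lceil256\sigma^2/\varepsilon^2\rceil$. The median of means then estimates all the differences within $\varepsilon/4$, with probability at least $1-\delta$.

Output the grid point whose largest estimated difference is smallest. A grid point nearest to an equilibrium has regret at most $4Lh$. Restricting deviations to the grid lowers any regret by at most $Lh$. The output therefore has regret at most $5Lh+\varepsilon/2=\varepsilon$. ∎

**Proof of Lemma 4.1.** Write $u(z)=z/|z|$. For an oriented segment $S$ from $z'$ to $z''$, let
$$\theta_S(z)=\operatorname{Arg}\frac{z-z''}{z-z'}\in(-\pi,\pi].$$
This function is smooth off $S$. Let $\chi_S$ equal $1$ where $\operatorname{dist}(z,S)\le1/6$, equal $0$ where $\operatorname{dist}(z,S)\ge1/3$, and be affine in the Euclidean distance in between. Put
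$$w_S=\exp(\sqrt{-1}\,\chi_S\theta_S).$$
Within distance $1/6$ of $S$,
$$w_S(z)=u(z-z'')\,\overline{u(z-z')}.\tag{A.1}$$
So $w_S$ has no jump across $S$. Outside the discs of radius $1/6$ about $z'$ and $z''$, its local Lipschitz constant is at most $12+6\pi$.

For a vertex $a$, put
$$e_a=\operatorname{indeg}_E(a)-\operatorname{outdeg}_E(a)+\mathbf 1_{\{a=0\}}\in\{-1,0,1\},$$
and let $\partial E=\{z_a:e_a\ne0\}$. Off the lattice $\mathbb Z^2$, define
$$\Phi_E(z)=\min\{1,6\operatorname{dist}(z,\partial E)\}\;u(z)\prod_Sw_S(z),$$
where $S$ ranges over the segments of the arcs of $E$. Every point is within $1/3$ of at most one integer row and one integer column. Near any point, at most two factors $w_S$ therefore differ from $1$.

Consider the disc of radius $1/6$ about a lattice point $z'$. By (A.1), the factors that are singular at $z'$ combine into $u(z-z')^e$, times factors with bounded derivatives. Here $e=e_a$ if $z'=z_a$. At any other lattice point $e=0$, since the two segments of an arc cancel at its corner.

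If $e=0$, the singularity disappears. If $e=\pm1$, the first factor of $\Phi_E$ equals $6|z-z'|$, and it turns $u(z-z')^e$ into $6(z-z')$ or its conjugate. Hence $\Phi_E$ extends to a Lipschitz map of the plane with an absolute constant.

Set $f(x,E)=\Phi_E(4sx)$. This gives (i).

If $\|x\|\ge1/2$, then $4sx$ is at distance at least $1$ from $[0,s]^2$. So $f(x,E)=x/|x|$, and (ii) follows from $|x|\le\sqrt2$.

The value $\Phi_E(z)$ depends only on the arcs that pass within $1/3$ of $z$. There are at most two of these, which gives (iii).

Finally, a path from $0$ to $a$ has $\partial E=\{z_a\}$, which gives (iv). ∎
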